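# The Large-Sample Limit of Kernel Polytope Faces Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Polytope Faces Pursuit (KPFP) is a greedy sparse regression algorithm whose dictionary is the training sample itself. It can be run with or without a step that releases basis vectors of negative weight. We find the limit of both versions when the number $k$ of iterations is fixed and the sample size $m$ grows, for the Gaussian kernel on $\mathbb R^d$ and almost every regression function. Without release, the algorithm is least angle regression followed by a least-squares fit. We show that its basis vectors collapse into clusters of up to $d(d+3)/2$ points, and that for $k\ge2$ its weights diverge at the exact rate $m^{1/d}$ or $m^{2/d}$. Its predictor converges in distribution to the output of an explicit algorithm driven by Poisson processes. This limit is random, even for noiseless outputs, unless $d=1$ or $k\in\{1,d+1\}$. With release, the algorithm holds a single basis vector for polynomially many iterations.

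**Keywords:** Polytope Faces Pursuit, Least Angle Regression, Scaling limits, Poisson processes, Regression, Kernel methods.

## 1 Introduction

Sparse kernel regression approximates outputs $y_1,\dots,y_m$, observed at inputs $x_1,\dots,x_m\in\mathbb R^d$, by a function

$$\hat f_k=\sum_{i=1}^m\alpha_i\,\kappa(\cdot,x_i),\qquad \|\boldsymbol\alpha\|_0\le k.$$

Kernel Matching Pursuit [14] chooses the $k$ basis vectors greedily. For orthogonal greedy algorithms there are approximation bounds that hold however redundant the dictionary is [2].

Polytope Faces Pursuit [13] chooses them instead by moving across the faces of the polar polytope. Diethe and Hussain [3] applied it to the kernel matrix $\mathbf K$, where the linear program is

$$\max_{\mathbf c}\ \mathbf y'\mathbf c\quad\text{s.t.}\quad\|\mathbf K\mathbf c\|_\infty\le1.$$

They studied one version that releases basis vectors of negative weight (KPFPv) and one that does not (KPFP). Their bound controls the gap between training and test error, which vanishes for fixed $k$ if the function class stays bounded. It does not say which function is learned.

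We ask what the two algorithms converge to as the sample grows. One would expect a deterministic population version of each. However, every new example also adds two constraints to the polytope, and we show that this fine structure does not average out.

KPFP selects in the same order as Least Angle Regression (LARS) [8]; see [4] for the links between these methods. For a fixed set of variables, and under separation conditions, LARS does estimate a deterministic population path [9]. For dictionaries that become dense, the closest work we know concerns regular grids. Duval and Peyré [6] showed that in one dimension the Lasso replaces a spike by two neighbours of the same sign. Azaïs, De Castro and Mourareau [1] found the limit of the first two LARS knots for a stationary Gaussian process on a torus, and showed that the second involves an additional random variable. We obtain the limit of any number of steps, in any dimension, together with the basis vectors, the weights and the predictor.

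Theorem 1 identifies the limit of KPFP. Theorem 2 gives the rate at which the weights diverge, and Theorem 3 determines exactly when the limit is random. Theorem 4 shows that KPFPv stalls at its first approximation.

The proofs borrow three classical ideas. Coalescing kernels act as derivatives [5], empty quadrics describe Delaunay simplices [7], and degenerate cases can be excluded by counting dimensions [10].

## 2 Kernel Polytope Faces Pursuit on Large Samples

### 2.1 Preliminaries

The inputs are i.i.d. with a continuous, everywhere positive density $p$. The outputs are $y_i=f(x_i)+\xi_i$, where $f$ is bounded and Lipschitz. The $\xi_i$ are i.i.d., centred, square integrable and independent of the inputs, and they may be zero. The kernel width is fixed, so after rescaling $\kappa_x=\exp(-\|\cdot-x\|^2/2)$. A prime denotes the transpose.

Inner products of functions are taken in $L^2=L^2(p)$. For $h\in L^2$ and $\mathbf h\in\mathbb R^m$ put

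$$Th(x)=\langle\kappa_x,h\rangle,\qquad \hat T\mathbf h(x)=\frac1m\sum_i\kappa_x(x_i)h_i .$$

The function $Th$ is real analytic, and it vanishes at infinity with all its derivatives. The derivatives $\partial_z^\beta\kappa_z$ for distinct pairs $(z,\beta)$ are linearly independent in $L^2$, by the independence of exponential polynomials.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $F,\ \hat F$ | $Tf$ and $\hat T\mathbf y$ |
| $G(x,v),\ \hat G(x,v)$ | $\langle\kappa_x,\kappa_v\rangle$ and $\frac1m\sum_i\kappa_x(x_i)\kappa_v(x_i)$ |
| $\epsilon,\ \ell$ | $m^{-1/d}$ and $\epsilon\ln^2m$ |
| $\mathcal P_e$ | Polynomials on $\mathbb R^d$ of degree at most $e$ |
| $N$ | $\dim\mathcal P_2=d(d+3)/2+1$ |

Symmetric targets produce ties, so our results are stated for *almost every $f$*. This means that they hold with probability one for every random series

$$f=\phi_0+\sum_{n\ge1}\eta_n\phi_n$$

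that converges in the bounded Lipschitz norm, where $\phi_1,\phi_2,\dots$ span a dense subspace of $L^2$ and the $\eta_n$ are independent and have densities. In particular the results hold after an arbitrarily small perturbation of any target.

We recall the algorithms of [3], where the columns of $\mathbf K$ are not normalised. The state is an active set of inputs with signs. Let $\mathbf r$ be the residual of the least-squares fit on the active basis vectors. Let $\mathbf c$ be the shortest vector with $\sigma\hat T\mathbf c(x)=1$ for every active pair $(x,\sigma)$; this is $m$ times the vector in [3]. An iteration adds the pair that maximises the score

$$\frac{\sigma\hat T\mathbf r(x)}{1-\sigma\hat T\mathbf c(x)}\tag{1}$$

among those with a positive numerator. KPFPv then deletes pairs whose signed weight is negative, refitting after each deletion. The output $\hat f_k$ is the least-squares fit after $k$ iterations.

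For KPFP put $\hat g_t=\hat T(\mathbf c+t\mathbf r)$. The reciprocal of (1) is the time $t$ at which $\sigma\hat g_t(x)$ reaches 1. Let $\hat t_j$ be this time for the $j$th selected pair, with $\hat t_0=0$.

The vector $\mathbf c+t\mathbf r$ is the projection of $t\mathbf y$ onto the affine space defined by the active constraints. It is therefore unchanged when we add a constraint that it already satisfies. By induction $|\hat g_{\hat t_j}|\le1$ on the sample, which gives the following rule.

**Selection rule.** Suppose that after $j$ steps there is a time $t>\hat t_j$ at which one inactive input has $\sigma\hat g_t>1$ and all other inactive inputs have $|\hat g_t|<1$. Then that input is selected next, with sign $\sigma$.

### 2.2 Limit Algorithm

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of unit intensity on $\mathbb R^d$. The limit algorithm keeps distinct *sites* $z_a\in\mathbb R^d$, each with a sign $\sigma_a$ and an ordered *pattern* $U_a=(u_1,\dots,u_n)\subset\Pi_a$. The pattern is a magnified picture of the basis vectors near $z_a$. A site is *complete* if $n\ge d+1$.

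Step $j$ appends one point $u$ to one pattern. Its length $n$ before the step determines an order $e_j$ and a signed measure $\mu_j$:

$$(e_j,\mu_j)=\begin{cases}(0,\ \delta_u)&n=0,\\ (1,\ \delta_u-\delta_{u_1})&1\le n\le d,\\ (2,\ \delta_u-\sum_{i\le d+1}\lambda_i\delta_{u_i})&n\ge d+1.\end{cases}$$

Here $\lambda_i$ are the barycentric coordinates of $u$, so $\mu_j$ annihilates polynomials of degree less than $e_j$. Define a functional $D_j$ and a function $\psi_j$ by

$$D_j\phi=\frac1{e_j!}\int(v'\nabla)^{e_j}\phi(z_a)\,d\mu_j(v),\qquad\langle\psi_j,h\rangle=D_jTh .$$

Let $V_j=\operatorname{span}(\psi_1,\dots,\psi_j)$, let $f_j$ be the projection of $f$ onto $V_j$, and let $r_j=f-f_j$. Let $c_j\in V_j$ be determined as follows: for $i\le j$, the product $\langle\psi_i,c_j\rangle$ is the sign of the site if $e_i=0$, and is zero otherwise. After $j$ steps we write

$$g_t=T(c_j+tr_j),\qquad H_a(t)=-\sigma_a\nabla^2g_t(z_a).$$

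At a complete site, $g_t(z_a)=\sigma_a$ and $\nabla g_t(z_a)=0$ for all $t$. Let $q_{a,t}$ be the quadratic with Hessian $H_a(t)$ that vanishes at $u_1,\dots,u_{d+1}$. If appending $u$ would produce the functional $D$, then

$$q_{a,t}(u)=-\sigma_aDg_t.\tag{2}$$

In particular $q_{a,t}$ vanishes on all of $U_a$.

When all sites are complete, call a time $t$ *clear* if $|g_t|<1$ off the sites and, for every $a$, we have $H_a(t)\succ0$ and $q_{a,t}>0$ on $\Pi_a\setminus U_a$.

> **Require:** $f$, $p$, Poisson processes $\Pi_1,\Pi_2,\dots$, number of steps $k$
>
> Start with no sites and $t_0=0$. For $j=0,\dots,k-1$:
>
> 1. If all sites are complete, let $t_{j+1}=\tau$ be the first time after $t_j$ that is not clear.
>    - *Capture.* If $q_{a,\tau}(u)=0$ for some $u\in\Pi_a\setminus U_a$, append $u$ to $U_a$.
>    - *Birth.* Otherwise $g_\tau(z)=\sigma\in\{\pm1\}$ at a new point $z$. Open a site $(z_a,\sigma_a)=(z,\sigma)$ and put $H=H_a(\tau)$. Let $u_1$ minimise $u'Hu$ over $\Pi_a$, and set $q(u)=\frac12(u'Hu-u_1'Hu_1)$.
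> 2. If the newest site $a$ is incomplete, set $t_{j+1}=t_j$.
>    - *Growth.* Put $b=\sigma_a\nabla Tr_j(z_a)$. Increase $s$ from 0 until $q(u)-s\,b'(u-u_1)$ vanishes at a new point of $\Pi_a$. Append that point and replace $q$ by this polynomial.
>
> **Ensure:** sites, patterns and predictor $f_k$

**Algorithm 1.** The limit of KPFP

Three lemmas will show that the algorithm is well defined. We use the Mecke formula [11], which states that $\mathbb E\sum_{v\in\Pi}\Phi(v,\Pi)=\int\mathbb E\,\Phi(v,\Pi\cup\{v\})\,dv$ for $\Phi\ge0$.

**Lemma 1.** *A unit Poisson process $\Pi$ has the following properties almost surely.*

*(a) No tuple of distinct points of $\Pi$ lies in a given Lebesgue null set. In particular, given independent linear functionals on $\mathcal P_e$ remain independent when evaluations at distinct points of $\Pi$ are added, up to a total of $\dim\mathcal P_e$.*

*(b) Every unbounded open convex set contains a point of $\Pi$.*

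*Proof.* The first claim in (a) follows by iterating the Mecke formula. For the second, each new point need only avoid the zeros of a nonzero polynomial annihilated by the previous functionals.

A set as in (b) contains $B(x,\rho)+\mathbb R_+v$ for some unit vector $v$ and rational $x,\rho$. For each $L$ it therefore contains one of $O(L^{d-1})$ fixed tubes $B(x,\rho/2)+[0,L]v_i$. The probability that one of these is empty tends to zero as $L\to\infty$. □

**Lemma 2.** *Let $\Theta\subset\mathbb R^n$ be open and $Z\subset\Theta$ null. For $i\le n$ let $v_i:\Theta\to L^2$ and $s_i:\Theta\to\mathbb R$ be $C^1$, with the $v_i(\theta)$ linearly independent. For almost every $f$, no $\theta\in Z$ solves all the equations $\langle v_i(\theta),f\rangle=s_i(\theta)$.*

*Proof.* Cover $\Theta$ by countably many open sets on each of which a fixed $n\times n$ minor of $(\langle v_i,\phi_l\rangle)_{i,l}$ is invertible. Condition on the coefficients $\eta_l$ outside this minor. The equations express the remaining $n$ coefficients as a $C^1$ function of $\theta$, and the image of $Z$ under this function is null. □

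**Lemma 3.** *Fix the constraints defining $c_j$, a sign $\sigma$, and $e\in\{0,1\}$. For $z$ off the sites, let $c^z$ be the shortest function that satisfies these constraints and also $\partial^\beta(Tc^z-\sigma)(z)=0$ for $|\beta|\le e$. For almost every $z$, some derivative of $Tc^z$ of order $e+1$ is nonzero at $z$.*

*Proof.* By Cramer's rule, $\|c^z\|^2$ is a quotient of functions analytic on $\mathbb R^d$. It is at least $\|\kappa_z\|^{-2}$, which tends to infinity with $z$. Its critical set is therefore null.

Suppose that all derivatives of order $e+1$ vanish at $z$. Differentiating the constraints shows that each partial derivative of $z\mapsto c^z$ is orthogonal to the functions representing them, and hence to $c^z$. So $z$ is critical. □

We apply Lemma 2 with $f$ random and independent of the Poisson processes. Given the processes, there are countably many finite *histories*, that is, lists of site indices, signs and appended points. Fix one, and regard the sites and their birth times $\theta=(z_a,\tau_a)_a$ as unknowns, with distinct $z_a$ and $\tau_a>0$. The functions $\psi_i$ and $c_i$ depend smoothly on $\theta$. If site $a$ is born at step $i+1$, the realised $\theta$ satisfies

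$$T(c_i+\tau_ar_i)(z_a)=\sigma_a,\qquad\nabla T(c_i+\tau_ar_i)(z_a)=0.\tag{3}$$

These equations are affine in $f$, and there are as many of them as unknowns. Their linear parts are represented by the components of $\tau_a\partial^\beta\kappa_{z_a}$, $|\beta|\le1$, orthogonal to $V_i$. These are independent, because each site is completed before the next is born. Lemma 2 gives two principles, valid almost surely.

- **(G1)** The realised $\theta$ avoids any null set determined by the history.
- **(G2)** A further smooth system of affine equations in $f$, with more equations than new unknowns, has no solution if its linear parts and those of (3) are jointly independent.

For (G2), add dummy unknowns and let $Z$ be the set on which they vanish.

**Proposition 1.** *For almost every $f$, Algorithm 1 is almost surely well defined for all $k$. Every step has exactly one outcome, every $H_a(t_j)$ is positive definite, and every pattern has at most $N-1$ points. Moreover*

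$$c_{j-1}+t_jr_{j-1}=c_j+t_jr_j,\qquad\langle\psi_j,r_{j-1}\rangle\ne0.\tag{4}$$

*Proof.* By Fubini's theorem we may take $f$ random as above. We use induction on the steps. The $\psi_i$ are independent by Lemma 1(a), since a second-order $D_i$ acts on quadratics centred at its site as $\mu_i$ does.

*The first time that is not clear.* Suppose that all sites are complete and $t_j$ is clear. Then $V_j$ contains the functions representing (3). An equation prescribing $Dg_t$, with $t>0$, is represented by a function orthogonal to $V_j$. So (G2) applies to such equations whenever their functionals $D$ are independent modulo $D_1,\dots,D_j$.

In the same way (G2) gives $\partial_1^3Tr_j(0)\ne0$. Hence $Tr_j\not\equiv0$ and $\tau<\infty$. Clear times form an open set, because $g_t$ vanishes at infinity, the Hessians are definite, and each $\Pi_a$ is locally finite. Thus $\tau>t_j$, and at time $\tau$ the defining inequalities hold weakly.

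Suppose that $H_a(\tau)$ is singular. If the convex set $\{q_{a,\tau}<0\}$ were nonempty, it would be unbounded along a null direction, contrary to Lemma 1(b). So $q_{a,\tau}\ge0$. Its zero set is then an affine space containing $d+1$ affinely independent points, and so $H_a(\tau)=0$.

Since $|U_a|<N$, some second derivative at $z_a$ is independent of the $D_i$, and it annihilates $g_\tau$. Since $|g_\tau|\le1$, we also have $\partial_1^3g_\tau(z_a)=0$. These are two equations in the one unknown $\tau$, contrary to (G2). Therefore $H_a(\tau)\succ0$, and by Lemma 1(a) the quadratic $q_{a,\tau}$ has at most $N-1$ zeros in $\Pi_a$.

It follows that at time $\tau$ there is either a new zero of some $q_{a,\tau}$ in $\Pi_a$, or a new contact point $z$ with $|g_\tau(z)|=1$. A new zero gives one equation, by (2). A contact gives $d+1$ equations, since $\nabla g_\tau(z)=0$. Now (G2) excludes the following cases.

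| Event at time $\tau$ | Equations | New unknowns |
|---|---|---|
| Two new zeros | $2$ | $1$ |
| A new zero and a contact | $d+2$ | $d+1$ |
| Two contacts | $2d+2$ | $2d+1$ |
| A contact with $\nabla^2g_\tau(z)v=0$ for a unit vector $v$ | $2d+1$ | $2d$ |

So there is exactly one capture or exactly one nondegenerate birth.

*Growth.* Let site $a$ be born at step $j+1$. Let $W$ be the span of $V_j$, $\kappa_{z_a}$ and $\nabla\kappa_{z_a}$. Let $w\in\mathbb R^d$ be the coefficient of $\nabla\kappa_{z_a}$ in the projection of $f$ onto $W$. During growth, $b=0$ holds exactly when this projection lies in the current space, that is, when $w\in\operatorname{span}(u_i-u_1)$.

If $w=0$, then $\nabla Tr_{j+1}(z_a)=0$. The birth leaves $g_\tau$ unchanged, so $\nabla g_\tau(z_a)=0$ gives $\nabla Tc_{j+1}(z_a)=0$. Lemma 3 with $e=0$ and (G1) exclude this.

The nonzero vector $w$ is independent of $\Pi_a$. By Lemma 1(a), $b\ne0$ as long as $|U_a|\le d$. We have $b\perp u_i-u_1$, so increasing $s$ preserves the existing zeros. A point of $\Pi_a$ with $b'(u-u_1)>0$ is reached at a finite $s>0$, and ties are excluded by Lemma 1(a).

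*Conclusion.* The function $c_j+tr_j$ is the projection of $tf$ onto the affine space of the first $j$ constraints. At time $t_{j+1}$ it satisfies the next constraint as well, which gives the first part of (4). Hence $\tau$ is clear again after a capture, or after a birth and $d$ growth steps.

For a birth or capture, the second part of (4) holds because the new constraint is affine in $t$, fails at the old time and holds at the new one. For growth it holds because $b'(u-u_1)>0$. □

### 2.3 Convergence

**Theorem 1.** *For almost every $f$ and every fixed $k$, the sample of size $m$ can be coupled with Algorithm 1 so that the following holds. There are points $\hat z_a=z_a+o_P(1)$ such that, with probability tending to one, whenever a step $j\le k$ appends $u$ at site $a$, the $j$th pair selected by KPFP is*

$$(\hat z_a+\epsilon_au,\ \sigma_a),\qquad\epsilon_a=(mp(z_a))^{-1/d}.$$

*Moreover $\|\hat f_k-f_k\|_\infty\to0$ in probability.*

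The main difficulty is that the position of a new cluster depends on the whole sample and on the earlier patterns. We locate it with a ghost sample, which leaves the nearby inputs unobserved.

*Proof.* All limits are in probability, and all assertions hold with probability tending to one. The law of Algorithm 1 does not depend on $m$, so its finite or positive random quantities can be treated as constants.

*Step 1: the linear algebra.* By the uniform law of large numbers, $\hat F\to F$ and $\hat G\to G$ uniformly, with all derivatives. Indeed, the summands have an integrable envelope and extend continuously to the one-point compactification of the parameter space.

Suppose that the first $j$ selections are as claimed. The span of the selected basis functions has the basis

$$\hat\psi_i=\epsilon_a^{-e_i}\int\kappa_{\hat z_a+\epsilon_av}\,d\mu_i(v),\qquad i\le j,\tag{5}$$

where $a$ is the site of step $i$. Taylor's theorem gives $\hat\psi_i\to\psi_i$ uniformly. In this basis the constraints on $\mathbf c$ have the same right-hand sides as those on $c_j$, and the Gram matrix has an invertible limit. So the coefficients of $\hat f_j$ and $\mathbf c$ converge to those of $f_j$ and $c_j$. Consequently, uniformly and with all derivatives,

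$$\hat f_j\to f_j,\qquad\hat T\mathbf c\to Tc_j,\qquad\hat T\mathbf r\to Tr_j.\tag{6}$$

*Step 2: localisation.* Define the rescaled slack

$$\hat q_{a,t}(u)=\epsilon_a^{-2}\big(1-\sigma_a\hat g_t(\hat z_a+\epsilon_au)\big).$$

By (6), its Hessian tends to $H_a(t)$ locally uniformly. At a complete site it vanishes at $u_1,\dots,u_{d+1}$. Hence $\hat q_{a,t}\to q_{a,t}$ there, locally uniformly in $(t,u)$.

Suppose that at any site $\hat q_{a,t}$ converges to a quadratic with positive definite Hessian. On a large sphere $\|u\|=L$ it is then positive and larger than at $u=0$. By (6), $1-\sigma_a\hat g_t$ is convex and less than 1 on a fixed small ball around $z_a$. Convexity gives $|\hat g_t|<1$ on that ball outside the region $\|u\|\le L$.

At all the times used below, $|g_t|$ is bounded away from 1 outside these small balls, and so is $|\hat g_t|$. The selection rule therefore needs to be checked only at the finitely many inputs with $\|u\|\le L$.

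*Step 3: the ghost sample.* Partition $\mathbb R^d$ into cubes of side $\ell$. Draw each $\tilde x_i$ independently from $p$ conditioned on the cube of $x_i$, and give it the output $f(\tilde x_i)+\xi_i$. Given the ghost sample, the $x_i$ are independent, each distributed as $p$ on its cube.

Let $\tilde F$ and $\tilde G$ be computed from the ghost sample. Each derivative of $\hat F-\tilde F$ or $\hat G-\tilde G$ is an average of $m$ independent centred terms of size $O(\ell(1+|\xi_i|))$. A second moment bound and Sobolev embedding give

$$\hat F-\tilde F,\ \ \hat G-\tilde G=O_P(\ell/\sqrt m)=o_P(\epsilon)\tag{7}$$

on compact sets, with any fixed number of derivatives.

Let $\mathcal F_a$ be generated by the ghost sample, by $\Pi_1,\dots,\Pi_a$, and by the inputs in cubes within distance $\ell$ of $\hat z_1,\dots,\hat z_a$. We construct $\hat z_a$ to be $\mathcal F_{a-1}$-measurable and $\Pi_a$ to be independent of $\mathcal F_{a-1}$. Given $\mathcal F_a$, the unrevealed inputs will keep their independent laws.

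*Step 4: induction.* Assume that the first $j$ selections are as claimed and that $\hat t_j\to t_j$. Assume that, on each fixed ball, the rescaled inputs $(x_i-\hat z_a)/\epsilon_a$ coincide with $\Pi_a$ at every existing site. If the newest site is incomplete, assume also that $\hat q_{a,\hat t_j}\to q$.

*Capture.* Take $t$ slightly larger than $t_{j+1}$, so that the only failure of clearness is $q_{a,t}(u)<0$ at the captured point. Step 2 and the selection rule show that $\hat z_a+\epsilon_au$ is selected.

*Growth.* Since $\hat T\mathbf r$ vanishes at $\hat z_a+\epsilon_au_1$, (6) gives

$$\hat q_{a,\hat t_j+\epsilon_as}(u)\to q(u)-s\,b'(u-u_1).\tag{8}$$

Take $s$ slightly above its critical value in Algorithm 1. The limit is negative at the appended point and positive at all other points of $\Pi_a\setminus U_a$. At the other sites the limits are those at time $t_j$, and they are positive at all unselected points. The selection rule applies.

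*Birth.* Let site $a$ be born at $(\tau,z)$ with sign $\sigma$. The system $\sigma g_t(x)=1$, $\nabla g_t(x)=0$ has an invertible Jacobian there, because $\sigma Tr_j(z)>0$ and $H\succ0$. By (6), the same system for $\hat g$ has a locally unique solution $(\bar\tau,\bar z)\to(\tau,z)$.

Form $\tilde g$ in the same way as $\hat g$, from the centres prescribed in the theorem, but with $\tilde F,\tilde G$ in place of $\hat F,\hat G$. Let $\hat z_a$ be the spatial part of its solution near $(\tau,z)$, or $z$ if there is none. This point is $\mathcal F_{a-1}$-measurable. The divided differences in (5) are bounded functionals on $C^2$, so (7) gives

$$\hat z_a-\bar z=o_P(\epsilon).\tag{9}$$

By Chernoff's bound, every cube $Q$ meeting a given compact set contains $(1+o(1))\,m\int_Qp$ inputs. For fixed $L$, the ball $B(\hat z_a,L\epsilon_a)$ meets only unrevealed cubes, since $z$ differs from the earlier sites. Given $\mathcal F_{a-1}$, the inputs fall in this ball independently, with probabilities $\pi_i$ that tend to zero uniformly. Their rescaled mean measure has density $1+o(1)$.

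By Le Cam's coupling [12], such a process is within total variation distance $\sum_i\pi_i^2=o(1)$ of the Poisson process with the same mean. Let $L\to\infty$ slowly, couple maximally with a unit Poisson process, and extend it independently outside the ball. This gives $\Pi_a$. Besides $\mathcal F_{a-1}$, the construction uses only the newly revealed cubes and auxiliary randomness, as Step 3 requires.

By (9),

$$\hat q_{a,\bar\tau+\epsilon_a^2s}(u)\to\tfrac12u'Hu-s\,\sigma Tr_j(z).\tag{10}$$

Choose $s$ so that the limit is negative at $u_1$ and positive on the rest of $\Pi_a$. The selection rule applies again.

In each of the three cases, the rescaled slack of the selected point is affine in $t$ or $s$, and its limiting slope is nonzero. Its root therefore converges to the critical value in Algorithm 1. This gives $\hat t_{j+1}\to t_{j+1}$, and (8) or (10) gives the hypothesis on $q$. The induction is complete, and (6) proves the last claim. □

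**Corollary 1.** *With probability tending to one, the $k$ basis vectors form clusters of diameter $O_P(m^{-1/d})$. No cluster has more than $d(d+3)/2$ points, and every cluster but the newest has at least $d+1$. In the limit they occupy at most $\lceil k/(d+1)\rceil$ locations.*

### 2.4 Weights and Randomness

Write $f_k=\sum_{j\le k}\gamma_j\psi_j$.

**Theorem 2.** *Let $k\ge2$. Put $e=2$ if one of the first $k$ steps is a capture, and $e=1$ otherwise. For almost every $f$, under the coupling of Theorem 1,*

$$\|\boldsymbol\alpha\|_2=(\Lambda+o_P(1))\,m^{e/d},$$

*where $\Lambda$ is determined by Algorithm 1 and $0<\Lambda<\infty$ almost surely.*

*Proof.* Regard each $\mu_j$ as a vector indexed by the $k$ selected points, and let $a(j)$ be its site. By (5) and the convergence of the coefficients, the formula holds with

$$\Lambda=\Big\|\sum_{j:\,e_j=e}\gamma_j\,p(z_{a(j)})^{e/d}\mu_j\Big\|_2 .$$

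These vectors are independent, so it suffices to find $j$ with $e_j=e$ and $\gamma_j\ne0$.

Suppose that step $j$ is a capture, and let $v$ be the component of $\psi_j$ orthogonal to $V_{j-1}$. The functions representing (3) lie in $V_{j-1}$ for earlier births, and are orthogonal to $V_j$ for later ones. All of them are therefore orthogonal to $v$. The functional $f\mapsto\gamma_j$ takes the value 1 at $v$, so it is independent of them. By (G2),

$$\gamma_j\neq0\quad\text{for every capture }j\le k.\tag{11}$$

Now suppose that there are no captures. If step $k$ is a growth step, then $\gamma_k\ne0$ by (4). Otherwise it is a birth, and step $k-1$ is a growth step. By (4),

$$f_k=\sum_{i\le k}\frac{c_i-c_{i-1}}{t_i}.$$

Every $t_i$ is a birth time, and only the last term involves the newest one, $t_k$. So $\gamma_{k-1}=A+B/t_k$, where $A$ and $B$ depend on the other coordinates of $\theta$. Here $A$ is the coefficient of $\psi_{k-1}$ in $f_{k-1}$, which is nonzero by (4). The set $\{A\ne0,\ A+B/t_k=0\}$ is null, and (G1) finishes the proof. □

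**Remark 1.** The divergence comes from cancellation inside the clusters. The functions (5) also converge in the reproducing kernel Hilbert space, so the norm of $\hat f_k$ in that space stays bounded in probability.

**Theorem 3.** *For almost every $f$ the following hold.*

*(a) With positive probability the first $d(d+3)/2$ steps all take place at the first site. The upper bound in Corollary 1 is therefore attained.*

*(b) The limit $f_k$ is deterministic if and only if $d=1$ or $k\in\{1,d+1\}$.*

*(c) For $2\le k\le d$, the law of the limiting excess risk $\|f-f_k\|^2$ has no atoms.*

*Proof.* The first site $z=z_1$ is deterministic. We begin with an observation. Suppose that the second-order part at $z$ of an element of $V_j$ is $\sum_{i,l}A_{il}\partial_i\partial_l\kappa_z$, with $A$ symmetric. Then the functional $q\mapsto\sum A_{il}\partial_i\partial_lq$ on $\mathcal P_2$ is a combination of evaluations on $U_1$, and $|U_1|<N$. By Lemma 1(a),

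$$\text{any given }A\ne0\text{ occurs only for a null set of patterns.}\tag{12}$$

(a) The first $d+1$ steps are always at $z$. Suppose that the first $n$ are, with positive probability, where $d+1\le n\le N-2$. Write $q_{1,t}=q^c+tq^r$, the two terms coming from $c_n$ and $r_n$. We claim that $\nabla q^c(u_n)$ and $\nabla q^r(u_n)$ are almost surely linearly independent.

Let $c^*$ be the shortest function with $Tc^*(z)=\sigma_1$, $\nabla Tc^*(z)=0$ and $\nabla^2Tc^*(z)=0$. Lemma 3 with $e=1$ and (G1) give $c^*\neq c_{d+1}$, so the second-order part of $c^*$ is nonzero. If $q^c=0$ then $c_n=c^*$. By (12), $q^c\ne0$ for almost every pattern.

The vector $\nabla q^c(u_n)$ is a rational function of the pattern, and $q^c$ does not depend on the order of the points. If this vector vanished identically, $\nabla q^c$ would vanish at all $n\ge d+1$ points, forcing $q^c=0$. So almost surely $\partial_iq^c(u_n)\ne0$ for some $i$.

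Take $l\ne i$. For fixed site and pattern, the linear map $f\mapsto q^r$ is onto the quadratics that vanish on $U_1$, by the independence of the derivatives of $\kappa_z$. On that space $(\partial_iq(u_n),\partial_lq(u_n))$ takes all values in $\mathbb R^2$. This follows from Lemma 1(a), conditionally on $u_n$, since $n+2\le N$. Thus

$$\partial_iq^c(u_n)\,\partial_lq^r(u_n)-\partial_lq^c(u_n)\,\partial_iq^r(u_n)$$

is a nonzero linear functional of $f$ that vanishes on $V_n$. By (G2) its value is nonzero, which proves the claim.

Fix $t\in(t_n,t_{n+1})$. By the claim, every neighbourhood of $u_n$ contains an open set of points $v$ with $q_{1,t_n}(v)>0>q_{1,t}(v)$. The quadratics reached at steps $1,\dots,n-1$ are positive at $u_n$, and hence at nearby $v$. The quadratics between successive steps are convex combinations of those at the steps.

So adding $v$ to $\Pi_1$ leaves the first $n$ steps unchanged and makes step $n+1$ capture $v$. By the Mecke formula, such a capture has positive probability. Induction on $n$ gives (a).

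(c) For $2\le k\le d$, the error $\|f-f_k\|^2$ is a rational function of $u_1,\dots,u_k$. It equals $\|f-f_{d+1}\|^2$ exactly when $\operatorname{span}(u_i-u_1)$ contains the vector $w\ne0$ from the proof of Proposition 1. It is therefore not constant. Its level sets are null, and Lemma 1(a) applies.

(b) If $d=1$ there are no captures, and the spaces $V_k$ do not depend on the Poisson processes. The same is true of $V_1$ and $V_{d+1}$ in every dimension. The case $2\le k\le d$ follows from (c).

Let $d\ge2$ and $k\ge d+2$. By (a) and (11), the second-order part of $f_k$ at $z$ is nonzero with positive probability. By (12) it takes any given nonzero value with probability zero. So $f_k$ is random. □

## 3 The Release Step

The large weights of opposite sign in Theorem 2 are what the release step removes. On large samples it removes each basis vector as soon as the next one arrives.

**Theorem 4.** *Let $0<\nu<1$ if $d=1$, and $0<\nu<1/(2d^2+d)$ if $d\ge2$. For almost every $f$, with probability tending to one, KPFPv holds exactly one basis vector after each of its first $m^\nu$ iterations. Moreover $\max_{k\le m^\nu}\|\hat f_k-f_1\|_\infty\to0$ in probability.*

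*Proof.* By Proposition 1, $|F|$ has a unique, nondegenerate maximum at $z=z_1$. We may assume that $F(z)>0$, and then $b=\nabla Tr_1(z)\ne0$. As in (7), $\hat F-F$ and $\hat G-G$ are $O_P(m^{-1/2})$ on compact sets, with their derivatives. Hence the maximiser $\bar z$ of $\hat F$ is $z+O_P(m^{-1/2})$.

With probability tending to one, every ball of radius $\ell$ near $z$ contains an input. Below, $C$ denotes constants that depend on neither $m$ nor the iteration. Put

$$\delta(x)=(\hat F(\bar z)-\hat F(x))^{1/2},$$

which is comparable to $\|x-\bar z\|$ near $z$. Take an admissible exponent $\nu_1>\nu$ and let $\Delta=m^{\nu_1-1/d}$.

The first selected input has $\delta\le C\ell$. Suppose that the active set is $\{(x,+)\}$, with $\delta=\delta(x)\le\Delta$. We show that the next active set is $\{(x^+,+)\}$, with

$$\delta(x^+)\le\delta+C\ell.\tag{13}$$

Since $\ell m^\nu=o(\Delta)$ and $\Delta\to0$, the theorem then follows by induction.

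*The selected point.* Put $R=\hat T\mathbf r=\hat F-\hat F(x)\hat G(\cdot,x)/\hat G(x,x)$. Then $R(x)=0$ and $\nabla R(x)=b+O_P(\Delta+m^{-1/2})$, uniformly in $x$. The reciprocal of the score of $(v,\sigma)$ is $(1+J)/\hat F(x)$, where

$$J=\frac{\hat F(x)-\sigma\hat F(v)}{\sigma R(v)} .$$

An input within $\ell$ of $x+2\ell b/\|b\|$ has $R\ge\ell/C$ and $|J|\le C(\delta+\ell)$. So the winner $(x^+,\sigma)$ has $-1\le J^+\le C(\delta+\ell)$, and no candidate has $-1<J<J^+$. As $R$ is bounded, $\sigma\hat F(x^+)\ge\hat F(x)-o(1)$. This forces $\sigma=+1$ and $x^+\to z$.

If $J^+\le0$, then $\delta(x^+)\le\delta$. Otherwise consider

$$S=\hat F(x)-\hat F-J^+R,$$

which vanishes at $x$ and $x^+$. Near $z$ its Hessian lies between $\mathbf I/C$ and $C\mathbf I$. Let $\zeta=z+o(1)$ be its local minimiser, and put $h=(-S(\zeta))^{1/2}$. Both $x$ and $x^+$ lie within $Ch$ of $\zeta$, and $S<0$ on $B(\zeta,h/C)$. In particular $\rho=R(x^+)\le Ch$.

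Contract this ball towards $x^+$ by the factor $\eta\rho/h$, where $\eta$ is a small constant. The new ball has radius $\eta\rho/C$ and lies within $C\eta\rho$ of $x^+$. On it $S<0$ by convexity, and $R>\rho/2>|S|$ because $\eta$ is small. Hence $J=J^++S/R$ lies in $(-1,J^+)$ there.

The new ball therefore contains no input, so $\rho\le C\ell$. It follows that

$$\delta(x^+)^2=\delta^2+J^+\rho\le\delta^2+C\ell(\delta+\ell),$$

which gives (13).

*The release.* We claim that $R(x^+)/\|x^+-x\|^2\to\infty$, uniformly over the iterations. For $d=1$ this follows from $R(x^+)\ge|b|\,|x^+-x|/2$.

For $d\ge2$ we have $m^{-1/2}=o(\Delta)$, so $R(x^+)=b'(x^+-x)+O(\Delta^2)$. Consider pairs of distinct inputs within $C\Delta$ of $z$ for which $|b'(x_i-x_l)|\le\Delta^2\ln m$. Their expected number is $O(m^2\Delta^{2d+1}\ln m)$, which tends to zero by the choice of $\nu_1$. This proves the claim.

In the fit on both points, the weight $\alpha^+$ of $x^+$ is $R(x^+)$ divided by the squared empirical distance from $\kappa_{x^+}$ to the span of $\kappa_x$. That distance is at most $\|x^+-x\|$, so $\alpha^+\to\infty$. The weight of $x$ is

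$$\frac{\hat F(x)-\alpha^+\hat G(x,x^+)}{\hat G(x,x)}<0 .$$

So $x$ is released. The refitted weight $\hat F(x^+)/\hat G(x^+,x^+)$ is positive, and $x^+$ remains. □

### 3.1 Comparison with the Reported Experiments

By (4), every step of Algorithm 1 strictly reduces the error. Theorems 1 and 4 therefore give the following.

**Corollary 2.** *For almost every $f$ and every fixed $k\ge2$, the generalisation error of KPFP is smaller than that of KPFPv with probability tending to one.*

Our results agree with three observations in [3]. KPFP generally predicted better than KPFPv, and its weights grew quickly. KPFPv kept only 6 to 8 basis vectors on average on `abalone`, `mg` and `space_ga`, the large datasets of low dimension. The agreement is only qualitative, since our limits need $m^{-1/d}$ to be small compared with the kernel width. We have run no new experiments.

## 4 Conclusions

We have identified the large-sample limit of both versions of Kernel Polytope Faces Pursuit. Without release, the algorithm spends most of its basis vectors on finite differences. It fits kernels together with their first derivatives and a random selection of second derivatives. Its weights diverge, and in dimension two or more its predictor has no deterministic limit except after $1$ or $d+1$ steps. With release, it exchanges one basis vector for a nearby one for polynomially many iterations.

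Our results assume a fixed width and unnormalised columns, as in the algorithm of [3]. It remains to describe KPFP when $k$ grows with $m$, and to decide whether Theorem 4 holds for every $\nu<1/d$.

## References

1. Azaïs, J.-M., De Castro, Y., Mourareau, S.: Testing Gaussian process with applications to super-resolution. arXiv:1706.00679 (2017)
2. Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Annals of Statistics 36(1), 64–94 (2008)
3. Diethe, T., Hussain, Z.: Kernel polytope faces pursuit. In: Proceedings of ECML PKDD (2009)
4. Donoho, D.L., Tsaig, Y.: Fast solution of ℓ1-norm minimization problems when the solution may be sparse. IEEE Transactions on Information Theory 54(11), 4789–4812 (2008)
5. Driscoll, T.A., Fornberg, B.: Interpolation in the limit of increasingly flat radial basis functions. Computers and Mathematics with Applications 43, 413–422 (2002)
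6. Duval, V., Peyré, G.: Sparse spikes deconvolution on thin grids. arXiv:1503.08577 (2015)
7. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete and Computational Geometry 1, 25–44 (1986)
8. Efron, B., Hastie, T., Johnstone, I., Tibshirani, R.: Least angle regression. Annals of Statistics 32(2), 407–499 (2004)
9. Gregory, K.B., Nordman, D.J.: New explanations and inference for least angle regression. arXiv:2602.02491 (2026)
10. Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bulletin of the American Mathematical Society 27(2), 217–238 (1992)
11. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)
12. Le Cam, L.: An approximation theorem for the Poisson binomial distribution. Pacific Journal of Mathematics 10(4), 1181–1197 (1960)
13. Plumbley, M.D.: Recovery of sparse representations by polytope faces pursuit. In: ICA 2006. LNCS, vol. 3889, pp. 206–213. Springer, Heidelberg (2006)
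14. Vincent, P., Bengio, Y.: Kernel matching pursuit. Machine Learning 48(1-3), 165–187 (2002)
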